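# Selecting the Best Arm under Global Environment Shifts: Cover Times and the Matthews Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When each environment adds an unknown constant to the rewards of all arms, two arms can be compared only through a graph recording which arms were sampled together. This paper asks which property of that graph determines how well an arm can be selected, and whether selecting the largest least squares estimate is optimal. The answer depends on the loss.

For opportunity cost, the minimax risk of any fixed allocation of $T$ samples is $(1+o(1))\sigma\sqrt{2t_{\rm cov}/T}$, where $t_{\rm cov}$ is the cover time of the graph, provided hitting times are of smaller order. Least squares attains this value, constant included.

For the probability of incorrect selection with a given gap, least squares still needs a budget proportional to the cover time, whereas the optimal budget is proportional to Matthews' lower bound on the cover time. We construct a policy attaining that order. With $K$ arms it can save a factor of order $(\ln\ln K)^2$, and no larger saving is possible.

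## 1 Introduction

In best-arm identification (BAI), an allocation policy spends a budget of noisy samples on several arms, and a selection policy then recommends one of them. If rewards are stationary and all arms are sampled equally, there is little to decide in the second step: the largest sample mean is the right choice.

Srisawad, Branke and Tran-Thanh [1] study BAI when an unknown offset, common to all arms, changes at announced times. They select the arm with the largest ordinary least squares (OLS) estimate. They also point out that the graph joining arms sampled in the same environment must be connected.

Connected graphs can differ greatly, however. A firm that tries two prices a day might test every pair, test each price against a control, or test only neighbouring prices. How much budget does each schedule need, and could another selection policy make do with less?

**Contribution and organisation:** Section 2 defines the problem and a random walk attached to the allocation. Section 3 shows that the cover time of this walk gives the minimax opportunity cost with its exact constant. The best earlier bounds we know of leave a factor of about 4.8 in the risk, or 23 in the budget. Section 4 shows that exact identification is governed by a smaller quantity, and gives a policy that can beat OLS by an unbounded factor. Section 5 evaluates standard allocations, and Section 6 concludes. Proofs are in the Supplementary Materials.

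**Notation:** We write $[K]=\{1,\dots,K\}$. A prime denotes transposition, $\mathbf L^+$ is a pseudoinverse, $\mathbf e_v$ is a standard basis vector, and $\bar\Phi$ is the standard normal upper tail. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. For a sequence $x$, $\|x_{\le\ell}\|$ is the Euclidean norm of its first $\ell$ terms.

## 2 Problem Formulation & Related Work

### 2.1 Selection after a Fixed Allocation

There are $K\ge2$ arms. A sample of arm $i$ in environment $j$ equals $\mu_i+s_j+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$. An *instance* is an arbitrary pair $(\boldsymbol\mu,\mathbf s)$. Arm $i$ is sampled $n_{ij}$ times in environment $j$. Put
$$m_j=\sum_i n_{ij},\qquad N_i=\sum_j n_{ij},\qquad T=\sum_iN_i .$$
The counts are fixed. If they are randomised independently of the rewards, our statements concern their realised values.

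A selection policy maps the rewards to an arm $\hat i$, possibly at random. Its opportunity cost is $\mathrm{OC}=\max_i\mu_i-\mu_{\hat i}$. We use both performance measures of [1]: the expected opportunity cost $\mathrm{EOC}=\mathbb E[\mathrm{OC}]$ and the probability of incorrect selection $\mathrm{PICS}=\mathbb P(\mathrm{OC}>0)$.

The *comparison graph* has vertex set $[K]$ and conductances
$$c_{uv}=\sum_j\frac{n_{uj}n_{vj}}{m_j},$$
loops included. We assume it is connected. Its Laplacian is $\mathbf L=\mathrm{diag}(N_i)-(c_{uv})$.

The random walk on this graph has a simple description. From the current arm, choose one of its samples uniformly. Then choose a uniform sample from the same environment, and move to that sample's arm.

Let $t_{\rm hit}$ be the largest expected hitting time of this walk, and let $t_{\rm cov}$ be the expected time to visit every arm from the worst start. With $\kappa(u,v)$ the expected commute time, define the *Matthews bound*, in the form used in [2], as
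$$t_{\rm Mat}=\frac12\max_{\mathcal I\subseteq[K],\,|\mathcal I|\ge2}\ \min_{u\ne v\in\mathcal I}\kappa(u,v)\,\ln|\mathcal I| .$$
Repeating an allocation increases $T$ and leaves these three times unchanged.

### 2.2 Related Work

**Bandits with common shifts:** Besides [1], shifts that may change in every round are studied by Kim [3] and Zierahn et al. [4]. Those works design sampling rules. We ask what can be extracted from a given allocation.

**Linear bandits:** Katz-Samuels et al. [5] analyse least squares selection through the Gaussian width. The closest result to ours is by Maiti, Xu and Jamieson [6, Section 2.2]. For any fixed design, they show that the minimax EOC is at least about $0.207$ times the width, while the width itself is an upper bound. For comparison graphs, we raise the lower constant to $1-o(1)$. We also show that the width can have the wrong order for PICS.

**Ranking & Selection:** Guarantees under a minimum gap go back to Bechhofer [7]. Eckman and Henderson [8] discuss when a procedure with such a guarantee also selects a good arm without a gap. Our results separate the optimal budgets of these two tasks.

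**Block designs and pairwise comparisons:** Variances of OLS contrasts are effective resistances [9]. Shah et al. [10] relate minimax estimation error to the Laplacian spectrum. Lower bounds for estimation do not imply lower bounds for selection.

**Cover times and Gaussian fields:** We use the link between cover times and the Gaussian free field due to Ding, Lee and Peres [11] and Zhai [12]. Our proofs also borrow several known techniques:

- heat kernel decompositions of the free field (see [13]);
- Fernique's use of the law of the maximiser;
- information bounds along a chain of approximations [14];
- planted signals analysed by truncated second moments, in the spirit of hidden path problems on trees [15].

Zadik [16] relates Gaussian suprema to Bayesian estimation up to constant factors.

### 2.3 Effect of the Graph on the OLS Estimator

Let $\mathbf r$ be the reward vector, $\mathbf A$ the matrix of arm indicators, and $\mathbf H$ the projection that averages within each environment. Then $\mathbf A'(\mathbf I-\mathbf H)\mathbf A=\mathbf L$. Up to adding a constant to all coordinates, the OLS estimator is
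$$\hat{\boldsymbol\mu}=\mathbf L^+\mathbf A'(\mathbf I-\mathbf H)\mathbf r=\boldsymbol\mu+\sigma\eta,\qquad \eta\sim\mathcal N(0,\mathbf L^+).\tag{1}$$
Thus $\eta$ is the Gaussian free field of the comparison graph.

On instances with $s_j=-\sum_i n_{ij}\mu_i/m_j$, the mean of $\mathbf r$ is $(\mathbf I-\mathbf H)\mathbf A\boldsymbol\mu$, so $\hat{\boldsymbol\mu}$ is sufficient. Lower bounds for model (1) therefore apply to all selection policies.

Let $d(u,v)^2=\mathbb V[\eta(u)-\eta(v)]$, which is the effective resistance, and put
$$D=\max_{u,v}d(u,v),\qquad M=\mathbb E\max_v\eta(v),\qquad S=\max_{|\mathcal I|\ge2}\ \min_{u\ne v\in\mathcal I}d(u,v)\sqrt{\ln|\mathcal I|}.$$
We use four known facts.

- **(F1)** For each $v$, the variable $\max_u\eta(u)-\eta(v)$ has mean $M$ and variance at most $D^2$. Each of its tails at distance $yD$ from $M$ has probability at most $e^{-y^2/2}$. This is Gaussian concentration.
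- **(F2)** The commute time identity gives $\kappa=Td^2$. Hence $t_{\rm hit}\le TD^2\le2t_{\rm hit}$ and $TS^2=2t_{\rm Mat}$.
- **(F3)** We have $t_{\rm cov}\asymp TM^2$ [11], and $|2t_{\rm cov}/(TM^2)-1|\le C\sqrt{t_{\rm hit}/t_{\rm cov}}$ [12, Corollary 1.5 and Remark 1.4].
- **(F4)** For $K\ge16$, $t_{\rm Mat}\le t_{\rm cov}\le Ct_{\rm Mat}(\ln\ln K)^2$. A family of trees with multiple edges attains the upper order [2, Theorem 1.3 and Section 6].

## 3 Opportunity Cost and the Cover Time

Let $\mathrm{EOC}^*$ be the smallest worst-case EOC over all selection policies.

**Theorem 1.** *For every connected allocation:*

1) *OLS selection has $\mathrm{EOC}\le\sigma M$ on every instance.*

2) *There is a prior on instances under which every selection policy satisfies*
$$\mathbb E\big[(\sigma M-\mathrm{OC})_+\big]\le C\sigma M^{3/5}D^{2/5}.$$

*Consequently, both $\mathrm{EOC}^*$ and the worst-case EOC of OLS equal*
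$$\Big(1+O\big((t_{\rm hit}/t_{\rm cov})^{1/5}\big)\Big)\,\sigma\sqrt{\frac{2t_{\rm cov}}{T}},$$
*with a universal implied constant.*

The theorem needs no symmetry, degree bound or condition on environment lengths. Since part 2 controls more than the mean loss, it also yields a sharp threshold.

**Corollary 1.** *Consider allocations with $t_{\rm hit}/t_{\rm cov}\to0$, any tolerances $\varepsilon>0$, and a fixed $\gamma>0$.*

1) *If $T\ge(2+\gamma)\sigma^2t_{\rm cov}/\varepsilon^2$, then OLS achieves $\mathrm{OC}\le\varepsilon$ with probability tending to one, uniformly over instances.*

2) *If $T\le(2-\gamma)\sigma^2t_{\rm cov}/\varepsilon^2$, then every policy has instances on which this probability tends to zero.*

The width is not sharp for general linear bandits. Take the arms $\{0,1\}^n$ and observe each coefficient once with unit noise. The width is $n/\sqrt{2\pi}\approx0.40n$, far above the diameter $\sqrt n$. Yet least squares has EOC at most $n\max_{x>0}x\bar\Phi(x)\approx0.17n$.

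What distinguishes comparison graphs is that their noise splits into independent layers with nonnegative covariances. The proof raises the means around a random arm in every layer, by just less than can be detected. These increments add up to almost $\sigma M$. Nonnegativity then shows that no policy collects more than $C\sigma D$ of them on average. The details are in Supplementary Materials B.

## 4 Hierarchical Margin Selection Policy

Now suppose the best arm exceeds all others by at least $\Delta$. Let $\Delta^*(\delta)$ be the infimum of the gaps $\Delta$ for which some policy has $\mathrm{PICS}\le\delta$ on all such instances. Let $\Delta_{\rm OLS}(\delta)$ be the same quantity for OLS.

**Theorem 2.** *For every connected allocation and every $0<\delta\le1/4$,*
$$\Delta^*(\delta)^2\asymp\frac{\sigma^2}{T}\Big(t_{\rm Mat}+t_{\rm hit}\ln\frac1\delta\Big),\qquad 
\Delta_{\rm OLS}(\delta)^2\asymp\frac{\sigma^2}{T}\Big(t_{\rm cov}+t_{\rm hit}\ln\frac1\delta\Big).$$
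*Algorithm 1 has $\mathrm{PICS}\le\delta$ whenever $\Delta^2\ge\sigma^2\big(560S^2+8D^2\ln(4/\delta)\big)$.*

By (F4), at fixed $\delta$ OLS needs at most $C(\ln\ln K)^2$ times the optimal budget. This loss does occur: take the trees in (F4) and turn each edge into an environment of length two. The resulting walk is the lazy walk on the tree, so all three times are simply doubled.

On these allocations, Corollary 1 gives a further separation. Finding an arm within $\Delta$ of the best costs order $(\ln\ln K)^2$ times more than finding the best arm when a gap $\Delta$ is promised.

OLS fails because an inferior arm can gain a little noise at each of many scales and end up in front. The true best arm leads by $\Delta$ at every scale. Algorithm 1 (Supplementary Materials A) therefore groups the arms into nested clusters. At each level, a candidate must lead by $\Delta/2$ over every arm in its cluster that passed, or nearly passed, the previous level.

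Gaussian isoperimetry shows that each subcluster essentially supplies only one such rival, and that this rival is determined by the instance. The noise of the rivals thus carries no selection bias from one level to the next. The proof is in Supplementary Materials C.

## 5 Evaluation of Standard Allocations

The table applies Corollary 1 as $K\to\infty$. Each schedule is repeated as often as needed, and $t_{\rm hit}/t_{\rm cov}\to0$ in every row.

| Arms sampled in an environment | $t_{\rm cov}\sim$ | Threshold for $T\varepsilon^2/\sigma^2$ |
|---|---|---|
| All arms | $K\ln K$ | $2K\ln K$ |
| Each $m$-subset in turn, $m\ge2$ | $\frac m{m-1}K\ln K$ | $\frac{2m}{m-1}K\ln K$ |
| A control and one other arm | $4K\ln K$ | $8K\ln K$ |
| Two neighbours on a square torus | $\frac2\pi K\ln^2K$ | $\frac4\pi K\ln^2K$ |

The first three cover times are coupon collector calculations. The last is twice the cover time of the simple random walk, found in [17].

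With two arms per environment, always including a control therefore costs exactly twice as much as comparing all pairs. Restricting comparisons to neighbours on the torus costs a factor $(\ln K)/\pi$. No change of selection policy can recover either loss.

## 6 Conclusion and Discussion

The cover time of the comparison graph measures the budget needed to select a good arm, and OLS is asymptotically minimax for this task when hitting times are of smaller order. The Matthews bound measures the budget needed to select the best arm under a gap condition, and there OLS can be improved.

Three limitations remain:

- The allocation must not depend on rewards, so data collected by LinLUCB [1] are not covered.
- The constants in Theorem 2 are not sharp.
- Algorithm 1 shows what is statistically possible, and we do not claim that it runs in polynomial time.

# Supplementary Materials

## A Pseudocode of the Hierarchical Margin Policy

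Identify vectors in $\mathbb R^K$ that differ by a constant, and measure distances between them with $\|\mathbf y\|_{\mathbf L}=\sqrt{\mathbf y'\mathbf L\mathbf y}$. In this Euclidean space, $\eta$ is a standard Gaussian vector. Cauchy–Schwarz gives
$$|y_u-y_v|\le d(u,v)\|\mathbf y\|_{\mathbf L}.\tag{2}$$

**Algorithm 1.** *Input:* the allocation, the estimate $\hat{\boldsymbol\mu}$, and $\Delta$.

1. Set $\tau_l=4^{-l}D$, $\rho_l=\Delta/\tau_l$ and $\mathcal P_0=\{[K]\}$.
2. For $l\ge1$, take a maximal set of arms with pairwise $d$-distances at least $\tau_l/2$, and assign every arm to a nearest member. Let $\mathcal P_l$ be the common refinement of this partition and $\mathcal P_{l-1}$. Stop at a level $l^*$ where all cells are singletons.
3. Set $\mathcal A_v^{l^*}=\mathbb R^K$ for every arm $v$.
4. For $l=l^*-1,\dots,0$, call $u\ne v$ a *rival of $v$ at $\mathbf y$* if $u$ and $v$ share a cell of $\mathcal P_l$ and $\mathrm{dist}(\mathbf y,\mathcal A_u^{l+1})<\rho_l$. Set
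$$\mathcal A_v^l=\{\mathbf y\in\mathcal A_v^{l+1}:\ y_v-y_u\ge\Delta/2\text{ for every rival }u\text{ of }v\text{ at }\mathbf y\}.$$
5. Return the arm $v$ with $\hat{\boldsymbol\mu}\in\mathcal A_v^0$, or any arm if there is none.

## B Analysis of the Opportunity Cost

If $v$ is a best arm, OLS selection satisfies
$$\mathrm{OC}\le\sigma\big(\max_u\eta(u)-\eta(v)\big).\tag{3}$$
This proves part 1 of Theorem 1.

For part 2, rescale model (1), and with it the conductances, so that $\sigma=D=1$. Considering two arms at distance one gives $M\ge1/\sqrt{2\pi}$.

### B.1 Splitting the noise into layers

Let $\nu$ be the law of the maximiser of $\eta$. It has full support, because $\eta$ is nondegenerate modulo constants. Let $(X_t)$ be the continuous-time chain that jumps from $u$ to $v\ne u$ at rate $c_{uv}/\nu(u)$. It is reversible with respect to $\nu$, and its heat kernel is
$$p_t(u,v)=\frac{\mathbb P_u(X_t=v)}{\nu(v)}=1+\sum_{a=1}^{K-1}e^{-\lambda_at}\varphi_a(u)\varphi_a(v).$$
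Here $\mathbf L\varphi_a=\lambda_a\,\mathrm{diag}(\nu)\varphi_a$ with $\lambda_a>0$, and the $\varphi_a$ are centred and orthonormal in $L^2(\nu)$.

The field $\eta-\sum_u\nu(u)\eta(u)$ has density proportional to $\exp(-\mathbf y'\mathbf L\mathbf y/2)$ on the span of the $\varphi_a$. Its covariance is therefore
$$g(u,v)=\sum_a\frac{\varphi_a(u)\varphi_a(v)}{\lambda_a}=\int_0^\infty(p_t(u,v)-1)\,dt .$$
Since $D=1$, we have $g(v,v)\le1$. Averaging over $\nu$ gives $\sum_a1/\lambda_a\le1$. As $e^{-x}\le1/(ex)$,
$$\sum_ae^{-\lambda_at}\le\frac1{et}.\tag{4}$$

Put $t_\ell=e^{-\ell^3}$ and define the positive semidefinite kernels
$$G_1=\int_{t_1}^\infty(p_t-1)\,dt,\qquad G_\ell=\int_{t_\ell}^{t_{\ell-1}}p_t\,dt\quad(\ell\ge2).$$
Let $\eta_\ell$ be independent centred Gaussian fields with these covariances. Their sum converges absolutely, almost surely and in $L^1$, since $G_\ell(v,v)\le t_{\ell-1}/\nu(v)$ for $\ell\ge2$. The sum has covariance $g(u,v)+t_1$, so modulo constants we may take $\eta=\sum_\ell\eta_\ell$.

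Write $a_\ell(v)=\sqrt{G_\ell(v,v)}>0$. Then
$$\sum_\ell a_\ell(v)^2\le2,\tag{5}$$
and for $\ell\ge2$,
$$G_\ell(u,v)\ge0,\qquad \sum_u\nu(u)G_\ell(u,v)\le t_{\ell-1}.\tag{6}$$

Finally, let $d_\ell(u,v)^2=\mathbb V[\eta_\ell(u)-\eta_\ell(v)]$. For the stationary chain, (4) yields
$$\mathbb E\,d_\ell(X_0,X_h)^2\le\sum_a\frac{e^{-\lambda_at_\ell}}{\lambda_a}\,2(1-e^{-\lambda_ah})\le\frac h{t_\ell}.\tag{7}$$

### B.2 Choosing the height of each layer

**Lemma 1.** *Let $q=10+\lceil M^{2/5}\rceil$. For each arm $v$ there is a finitely supported nonnegative sequence $x(v)$ such that:*

- *(a) $x_\ell(v)=0$ whenever $\ell\le q$ or $a_\ell(v)<\ell^{-3}$;*
- *(b) $\|x_{\le\ell}(v)\|^2\le2(\ell-3)^3$ for every $\ell>q$;*
- *(c) $\sum_v\nu(v)\sum_\ell x_\ell(v)a_\ell(v)\ge M-CM^{3/5}$.*

*Proof.* Let $v^*$ be the maximiser of $\sum_\ell\eta_\ell$. Given the fields, run the chain from $X_0=v^*$. Marginally, this chain is stationary. Let $\tilde{\mathbb P}$ be the law under which the chain is stationary and independent of the fields.

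*Step 1: decoupling.* Let $t\le1/e$, and let $\mathcal F_t$ be generated by the fields and $(X_s)_{s\ge t}$. On $\mathcal F_t$, the density of $\mathbb P$ with respect to $\tilde{\mathbb P}$ is $p_t(v^*,X_t)$. By (4), its second moment under $\tilde{\mathbb P}$ is
$$1+\sum_ae^{-2\lambda_at}\le1/t .$$
Cauchy–Schwarz gives $\mathbb P(F)\le\sqrt{\tilde{\mathbb P}(F)/t}$ for $F\in\mathcal F_t$.

Put $k=\ln(1/t)$. Suppose $\xi$ is $\mathcal F_t$-measurable and $\tilde{\mathbb P}(\xi>y)\le2e^{-y^2/2}$ for all $y\ge0$. Then $\mathbb P(\xi>\sqrt{2k}+y)\le\sqrt2\,e^{-y\sqrt{k/2}}$. Integrating,
$$\mathbb E\,\xi_+^2\le Ck,\qquad \mathbb E\big(\xi-\sqrt{2k}-1\big)_+\le Ce^{-\sqrt{k/2}}.\tag{8}$$

*Step 2: standardised layer values.* Define
$$U_\ell=X_{t_{\ell+1}},\qquad z_\ell=\frac{\eta_\ell(U_\ell)}{a_\ell(U_\ell)}.$$
The variables $z_1,\dots,z_\ell$ are $\mathcal F_{t_{\ell+1}}$-measurable, and under $\tilde{\mathbb P}$ they are independent standard normals. Set
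$$b_\ell=\sqrt{2(\ell+1)^3}+\sqrt\ell+1,\qquad W_\ell=(\|z_{\le\ell}\|-b_\ell)_+.$$
Applying (8) to $|z_\ell|$ and to $\|z_{\le\ell}\|-\sqrt\ell$ gives
$$\mathbb Ez_\ell^2\le C\ell^3,\qquad\sum_\ell\mathbb EW_\ell\le C.\tag{9}$$

*Step 3: returning to the maximiser.* For $h\le t_{\ell+1}/2$, apply (8) with $t=h$ to
$$\xi=\frac{|\eta_\ell(X_h)-\eta_\ell(X_{2h})|}{d_\ell(X_h,X_{2h})},$$
taking $0/0=0$. With (7) and Cauchy–Schwarz,
$$\mathbb E|\eta_\ell(X_h)-\eta_\ell(X_{2h})|\le C\sqrt{(h/t_\ell)\ln(1/h)}.$$
Sum over $h=2^{-n}t_{\ell+1}$ for $n\ge1$. Almost surely $X_h=v^*$ for all small $h$, so
$$\mathbb E|\eta_\ell(v^*)-\eta_\ell(U_\ell)|\le C\ell^{3/2}e^{-3\ell^2/2}.$$

Also $|a_\ell(U_\ell)-a_\ell(v^*)|\le d_\ell(v^*,U_\ell)$. By (7) and (9), the same bound therefore holds for $\mathbb E\big[|z_\ell|\,|a_\ell(U_\ell)-a_\ell(v^*)|\big]$. These errors are summable in $\ell$, and hence
$$M=\sum_\ell\mathbb E\,\eta_\ell(v^*)\le\mathbb E\sum_\ell|z_\ell|a_\ell(v^*)+C.\tag{10}$$

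*Step 4: enforcing (a) and (b).* Let $\Gamma(v)$ be the supremum of $\sum_\ell x_\ell a_\ell(v)$ over finitely supported nonnegative sequences satisfying (a) and (b). It is finite because $a_\ell(v)$ decays superexponentially.

Start from $(|z_1|,\dots,|z_n|)$ and modify it as follows, tracking its inner product with $(a_\ell(v^*))$.

- For $\ell=1,\dots,n$ in turn, scale the first $\ell$ coordinates down to norm $b_\ell$ if their norm is larger. Operation $\ell$ moves the vector by at most $W_\ell$. By (5), the total loss is at most $\sqrt2\sum_\ell W_\ell$.
- Set to zero the coordinates listed in (a). The loss is at most $\sqrt2\,b_q+\sum_\ell b_\ell\ell^{-3}\le Cq^{3/2}$.
- Divide by $\sup_{\ell>q}b_\ell/\sqrt{2(\ell-3)^3}$, which is at most $1+C/q$.

The result satisfies (a) and (b) for $v^*$. Letting $n\to\infty$ and using (9) and (10),
$$M\le(1+C/q)\sum_v\nu(v)\Gamma(v)+Cq^{3/2}.$$
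Choose each $x(v)$ within $1$ of the supremum. Since $q\asymp M^{2/5}$, (c) follows. ∎

### B.3 A prior that no policy can exploit

Define
$$\beta_\ell(v)=\frac{x_\ell(v)}{a_\ell(v)},\qquad \mu^v(u)=\sum_\ell\beta_\ell(v)G_\ell(v,u).$$
By (a) and (b), $\beta_\ell(v)\le\sqrt2\,\ell^{9/2}$. By (6), $\mu^v\ge0$. The prior draws $V\sim\nu$ independently of the noise and uses the means $\mu^V$.

**Lemma 2.** *Every selection policy satisfies $\mathbb E\,\mu^V(\hat i)\le C$.*

*Proof.* Allow the policy to see each layer
$$Y_\ell=\beta_\ell(V)G_\ell(V,\cdot)+\eta_\ell$$
separately. This can only help, since the layers sum to the observation in (1).

Let $\mathbb P_v$ be the law of the layers given $V=v$, and let $\mathbb P_0$ be their law with no signal. Both include the policy's independent randomness. The likelihood ratio is the finite product
$$\Lambda_v=\frac{d\mathbb P_v}{d\mathbb P_0}=\prod_\ell\exp\Big(\beta_\ell(v)Y_\ell(v)-\tfrac12x_\ell(v)^2\Big).$$
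Write $\Lambda_v^{\le k}$ and $\Lambda_v^{>k}$ for the products over layers up to $k$ and beyond $k$.

*Truncation.* Fix $\ell>q$, and let
$$F_v=\{\ln\Lambda_v^{\le k}\le(k-2)^3\text{ for all }k\ge\ell\},\qquad w_v=\Lambda_v\mathbf 1[F_v].$$
Under $\mathbb P_v$, the variable $\ln\Lambda_v^{\le k}$ is normal. By (b), its mean is at most $(k-3)^3$ and its variance is at most $2(k-3)^3$. Since $(k-2)^3-(k-3)^3\ge3(k-3)^2$,
$$\mathbb P_v(F_v^c)\le\sum_{k\ge\ell}e^{-9(k-3)/4}\le Ce^{-2\ell}.$$

As $G_\ell\le2$, a change of measure gives
$$\mathbb E\,G_\ell(V,\hat i)\le\mathbb E_0\sum_v\nu(v)w_vG_\ell(v,\hat i)+Ce^{-2\ell}\le\sqrt{2Q}+Ce^{-2\ell},\tag{11}$$
where
$$Q=\sum_{u,v}\nu(u)\nu(v)G_\ell(u,v)\,\mathbb E_0[w_uw_v].$$
The second inequality in (11) uses Cauchy–Schwarz for the kernel $G_\ell$, the bound $G_\ell(\hat i,\hat i)\le2$, and Jensen's inequality. Note that $Q$ does not involve the policy.

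*Second moment.* For each pair $(u,v)$, let $k(u,v)$ be the largest $k>\ell$ with $G_k(u,v)>k^{-11}$, or $\ell$ if there is none. It is finite because $G_k$ decays superexponentially.

With $k=k(u,v)$, we have $w_u\le e^{(k-2)^3}\Lambda_u^{>k}$ and $w_v\le\Lambda_v$. Independence of the layers gives
$$\mathbb E_0[w_uw_v]\le e^{(k-2)^3}\exp\Big(\sum_{n>k}\beta_n(u)\beta_n(v)G_n(u,v)\Big)\le Ce^{(k-2)^3},$$
because the $n$-th term of the sum is at most $2n^{-2}$.

By (6), the pairs with $k(u,v)=\ell$ contribute at most $Ce^{(\ell-2)^3}t_{\ell-1}$ to $Q$. By (6) and Markov's inequality, the pairs with $k(u,v)=k>\ell$ have $\nu\otimes\nu$-measure at most $k^{11}t_{k-1}$. Therefore
$$Q\le C\sum_{k\ge\ell}k^{11}e^{(k-2)^3-(k-1)^3}\le Ce^{-2\ell}.$$

Now (11) gives $\mathbb E\,G_\ell(V,\hat i)\le Ce^{-\ell}$. Summing over the layers,
$$\mathbb E\,\mu^V(\hat i)\le C\sum_{\ell>q}\ell^{9/2}e^{-\ell}\le C.\qquad∎$$

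### B.4 Proof of Theorem 1 and Corollary 1

Let $H=\mu^V(V)=\sum_\ell x_\ell(V)a_\ell(V)$. Lemma 1 gives $\mathbb EH\ge M-CM^{3/5}$.

By the definition of OLS selection,
$$H\le\mu^V(\hat i_{\rm OLS})+\max_u\eta(u)-\eta(V).$$
Lemma 2 and (F1) thus imply $\mathbb E(H-M)_+\le C$. It follows that
$$\mathbb E(M-H)_+=M-\mathbb EH+\mathbb E(H-M)_+\le CM^{3/5}.$$

Any policy has $\mathrm{OC}\ge H-\mu^V(\hat i)$. Since $\mu^V\ge0$,
$$(M-\mathrm{OC})_+\le(M-H)_++\mu^V(\hat i).$$
Taking expectations, applying Lemma 2 and undoing the scaling proves part 2.

By (F2) and (F3), $D/M\le C\sqrt{t_{\rm hit}/t_{\rm cov}}$ and
$$M=\Big(1+O\big(\sqrt{t_{\rm hit}/t_{\rm cov}}\big)\Big)\sqrt{2t_{\rm cov}/T}.$$
This gives the last assertion of the theorem.

For the corollary, there is a fixed $\gamma'>0$ such that eventually $\varepsilon\ge(1+\gamma')\sigma M$ in case 1, and $\varepsilon\le(1-\gamma')\sigma M$ in case 2. Case 1 follows from (3) and (F1). In case 2, Markov's inequality under the prior gives
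$$\mathbb P(\mathrm{OC}\le\varepsilon)\le C(D/M)^{2/5}/\gamma'\to0.\qquad∎$$

## C Analysis of the Probability of Incorrect Selection

Take $\sigma=1$. By (F2) and (F3), the two orders in Theorem 2 are equivalent to
$$\Delta^*(\delta)\asymp S+D\sqrt{\ln(1/\delta)},\qquad\Delta_{\rm OLS}(\delta)\asymp M+D\sqrt{\ln(1/\delta)}.$$

**Lemma 3.** *Suppose finitely many Borel sets in a Euclidean space are at pairwise distance at least $2\rho>0$. Under any translate of the standard Gaussian measure, all but one of them together have measure at most $3\bar\Phi(\rho)$.*

*Proof.* Put $p=\bar\Phi(\rho)$. The sets cannot be split into two groups that both have measure above $p$. Otherwise, by Gaussian isoperimetry, the disjoint open $\rho$-neighbourhoods of the two unions would both have measure above $1/2$.

If one set has measure above $p$, the others therefore total at most $p$. If none does, the overall total is at most $3p$. Indeed, with a larger total, adding sets one by one would produce a group of measure in $(p,2p]$ and leave more than $p$ outside it. ∎

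### C.1 Upper bound for Algorithm 1

Cells of $\mathcal P_l$ have diameter at most $\tau_l$. By the definition of $S$, the separated set chosen at level $n$ has log-cardinality at most $4S^2/\tau_n^2$. Hence
$$\ln|\mathcal P_{l+1}|\le\sum_{n\le l+1}\frac{4S^2}{\tau_n^2}\le70\cdot16^l\,\frac{S^2}{D^2}.\tag{12}$$

*Separation.* If $u\ne v$ share a cell of $\mathcal P_l$, then
$$\mathrm{dist}(\mathcal A_u^l,\mathcal A_v^l)\ge\rho_l.\tag{13}$$
This is vacuous at $l=l^*$. For $l<l^*$, suppose $\mathbf y\in\mathcal A_v^l$ and $\mathbf z\in\mathcal A_u^l$ are closer than $\rho_l$. Then $u$ is a rival of $v$ at $\mathbf y$, and $v$ is a rival of $u$ at $\mathbf z$. Adding the two margins and using (2),
$$\Delta\le(y_v-y_u)+(z_u-z_v)\le\tau_l\|\mathbf y-\mathbf z\|_{\mathbf L}<\Delta,$$
a contradiction. In particular, the final regions $\mathcal A_v^0$ are disjoint.

*Survival of the best arm.* Fix an instance with best arm $v$ and gap at least $\Delta$. Fix a level $l<l^*$, and a cell $\mathcal Q\in\mathcal P_{l+1}$ contained in the $\mathcal P_l$-cell of $v$.

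For $u\in\mathcal Q$, let $B_u$ be the open $\rho_l$-neighbourhood of $\mathcal A_u^{l+1}$. Since $\rho_{l+1}=4\rho_l$, (13) shows that these sets are at pairwise distance at least $2\rho_l$.

Lemma 3 supplies an arm $u_{\mathcal Q}$, which depends on the instance but not on the data, with
$$\mathbb P\big(\hat{\boldsymbol\mu}\in B_u\text{ for some }u\in\mathcal Q\setminus\{u_{\mathcal Q}\}\big)\le3\bar\Phi(\rho_l).$$
Outside this event, $u_{\mathcal Q}$ is the only possible rival of $v$ in $\mathcal Q$. If $u_{\mathcal Q}\ne v$, then $\hat\mu_v-\hat\mu_{u_{\mathcal Q}}$ has mean at least $\Delta$ and standard deviation at most $\tau_l$. It falls below $\Delta/2$ with probability at most $\bar\Phi(\rho_l/2)$.

Sum over cells and levels, using (12) and $\bar\Phi(x)\le\frac12e^{-x^2/2}$:
$$\mathrm{PICS}\le\sum_{l<l^*}\mathbb P\big(\hat{\boldsymbol\mu}\in\mathcal A_v^{l+1}\setminus\mathcal A_v^l\big)\le2\sum_{l\ge0}\exp\Big(16^l\,\frac{70S^2-\Delta^2/8}{D^2}\Big).$$
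If $\Delta^2\ge560S^2+8D^2\ln(4/\delta)$, this is at most $2\sum_{l\ge0}(\delta/4)^{16^l}\le\delta$.

### C.2 Lower bound for all policies

Suppose some policy has $\mathrm{PICS}\le\delta\le1/4$ whenever the gap is at least $\Delta$. Let $\mathcal J$ be a set of arms at pairwise distance at least $\tau$. For $v\in\mathcal J$, consider the means
$$\mu^v(u)=-\frac{\Delta\,d(u,v)^2}{\tau^2}-\Delta\,\mathbf 1[u\notin\mathcal J].$$
Arm $v$ is best, with gap at least $\Delta$. Modulo constants, $\mu^v-\mu^w=(2\Delta/\tau^2)\mathbf L^+(\mathbf e_v-\mathbf e_w)$. Hence
$$\|\mu^v-\mu^w\|_{\mathbf L}=2\Delta\,d(v,w)/\tau^2.\tag{14}$$

First let $\mathcal J$ be a pair of arms at distance $\tau=D$. By (14), any test between the two instances has worst-case error at least $\bar\Phi(\Delta/D)$. Thus
$$\Delta\ge D\,\bar\Phi^{-1}(\delta)\ge cD\sqrt{\ln(1/\delta)}.\tag{15}$$

Next let $\mathcal I$ attain $S=\tau\sqrt{\ln|\mathcal I|}$, where $\tau$ is its minimum distance. By the definition of $S$, a maximal $2\tau$-separated subset of $\mathcal I$ has at most $|\mathcal I|^{1/4}$ members. Some ball of radius $2\tau$ therefore contains a subset $\mathcal J\subseteq\mathcal I$ with $|\mathcal J|\ge|\mathcal I|^{3/4}$.

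Since $\mathcal J$ has diameter at most $4\tau$, (14) bounds all pairwise Kullback–Leibler divergences by $32\Delta^2/\tau^2$. Fano's inequality gives
$$\tfrac34\ln|\mathcal J|\le32\Delta^2/\tau^2+\ln2,\qquad\text{so}\qquad\tfrac9{16}S^2\le32\Delta^2+D^2\ln2 .$$
Together with (15), this yields $\Delta\ge c\big(S+D\sqrt{\ln(1/\delta)}\big)$.

### C.3 The OLS policy

With best arm $v$ and gap at least $\Delta$, OLS can err only if $\max_u\eta(u)-\eta(v)\ge\Delta$. On the instance $\boldsymbol\mu=\Delta\mathbf e_v$, it errs whenever this inequality is strict. Since $1-e^{-1/2}>1/4$, (F1) gives
$$M-D\le\Delta_{\rm OLS}(\delta)\le M+D\sqrt{2\ln(1/\delta)}.$$
Bound (15) also applies to OLS. Combining the two lower bounds gives $\Delta_{\rm OLS}(\delta)\asymp M+D\sqrt{\ln(1/\delta)}$, which completes the proof of Theorem 2. ∎
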